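# What a Branched Rollout Is Worth: Trading Resets for Real Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based policy optimization (MBPO) starts its model rollouts from uniformly sampled real states, and its analysis concerns how long those rollouts may be. We study the effect of where they start. We ask how many ordinary episodes it takes to reproduce an algorithm that draws branched rollouts from a perfect model, when the dynamics lie in a class of $e^L$ models. For $m_0$ episodes and $m_1\gg m_0$ branches, the answer is $\Theta(m_1L)$ if branch points are uniform and $\Theta(m_0m_1L)$ if the algorithm selects them. If branches may branch again, their numbers multiply, and $m$ unrestricted resets are worth $e^{m\pm O(\sqrt m)}L$ episodes. The upper bounds do not depend on the horizon, the rollout lengths, or the numbers of states and actions. They follow from a result that needs no model class: for every model and branching algorithm, the validation error of one ordinary policy controls the algorithm's entire run.

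## 1 Introduction

A model lets a reinforcement learning algorithm return to a state and see a second future. MBPO (Janner et al., 2019) uses this ability sparingly. It branches only from real states, and it draws them uniformly. Other methods favor promising states, or branch again from simulated ones. Bounds that follow a single rollout cannot distinguish these choices, because the choices act through comparisons between rollouts.

In this paper, we measure each choice by its *exchange rate*: the number of ordinary episodes needed to reproduce what the algorithm would do with a perfect model. This number limits how much branching can ever save. We show that it is also the amount of data needed, in the worst case, before a learned model can replace the perfect one.

Our main contribution is to determine the exchange rate for arbitrary algorithms and arbitrary classes of at most $e^L$ models.

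| Model usage | Exchange rate |
|---|---|
| $m_0$ episodes and $m_1\ge16m_0$ branches from uniform real states (MBPO) | $\Theta(m_1L)$ |
| The same, with priorities at most $\kappa$ times uniform | $\Theta(\min(\kappa,m_0)\,m_1L)$ |
| $m_j$ rollouts in generation $j=0,\dots,g$, each started from an earlier generation | $\Theta_g(m_0m_1\cdots m_gL)$ |
| $m$ rollouts from any visited states | $e^{m\pm O(\sqrt m)}L$ |
| $m$ transitions from any visited states, with horizon $H$ | $\Theta_H(m^HL)$ |

The upper bounds learn one Markov model and run the algorithm on it unchanged. The lower bounds apply to every learner, even one that only needs to find a near-optimal policy. All results concern sample complexity, and we make no claim of computational efficiency.

## 2 Related work

Branching from stored states goes back to Dyna (Sutton, 1990). Prioritized sweeping (Moore and Atkeson, 1993) selects these states, and Go-Explore (Ecoffet et al., 2021) restarts from states found by earlier restarts. Janner et al. (2019) bound the error of a branched return by a validation error and a policy shift. Ross and Bagnell (2012) train a model on data from the policies that planning in it produces. We also fit the data to the planner, but we control the law of its whole search tree.

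Resets are known to help on particular problems. With a linear $Q^*$ and a suboptimality gap, online learning needs exponentially many episodes (Wang et al., 2021), whereas revisiting states gives polynomial complexity (Li et al., 2021). Mhammedi et al. (2024) use resets to weaken representation conditions. Krishnamurthy et al. (2025) compare access models for agnostic learning, and Rohatgi and Foster (2025) give a computational separation.

The closest reductions in the other direction are more specialized than ours. Kearns et al. (1999) replace trajectory trees by random trajectories for policy evaluation, at a cost exponential in the horizon. Tarbouriech et al. (2021) collect generative-model samples online in tabular communicating MDPs. We know of no earlier tight reduction for general algorithms and model classes.

Several of our tools are borrowed. Combining a minimax exploration rule with online estimation follows Foster et al. (2021). Tempered posteriors are analyzed by Zhang (2006), and metric medians by Hsu and Sabato (2016). Lemma B.1 is a variant of classical Hellinger-process estimates (Kabanov et al., 1986); see Foster et al. (2024) for horizon-free uses of Hellinger distance. Our hard instances combine multilevel splitting (Guyader et al., 2011), the leaking transitions of Wang et al. (2021), and the double-sampling obstacle (Baird, 1995).

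## 3 Background

We consider finite MDPs with horizon $H$ and initial state $s_0$. A kernel $p(o\mid s,a)$ gives the law of the outcome $o=(s',r)$, which ranges over a finite set. Time is part of the state, and a random initial state is modeled as a first transition. A *history* $u$ is a sequence of actions and outcomes, and $p(\cdot\mid u,a)$ refers to its last state. Policies may depend on the history. A randomized policy is a distribution over the finite set $\Pi$ of deterministic ones.

**Branching algorithms.** A branching algorithm grows a tree whose root is $s_0$. A *query* names an action $a$ and a node of depth less than $H$, with history $u$. It adds a child with a fresh outcome from $p(\cdot\mid u,a)$. Each query either opens a new *rollout* or extends an existing rollout from its last node. Rollouts may be paused and interleaved, and all choices may be adaptive and randomized.

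The algorithm has *budget* $\mathbf m=(m_0,\dots,m_g)$, with every $m_j\ge1$, if it assigns each rollout a generation in $\{0,\dots,g\}$ on opening it, and the following hold for all responses:

- At most $m_j$ rollouts have generation $j$.
- Each rollout starts at the root or at a node created by a rollout of smaller generation.

Thus generation 0 consists of ordinary episodes. We set
$$\Lambda=\prod_{j=0}^g\exp\Big(1+\frac12+\dots+\frac1{m_j}\Big),\qquad\text{so that}\qquad \prod_jm_j\le\Lambda\le\prod_j(em_j).$$

For budget $(m_0,m_1)$, address a real state by its episode and time step. For $\kappa\ge1$, the algorithm is *$\kappa$-prioritized* if there are fixed distributions $\mu_i$ on addresses with the following property. Given the tree at the moment the $i$th branch opens, the branch starts at address $b$ with probability at most $\kappa\mu_i(b)$. MBPO with a perfect model and fixed-length episodes has $\kappa=1$, with $\mu_i$ uniform on the current buffer.

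**Distances.** Let $h^2(P,Q)=1-\sum\sqrt{PQ}$. Then $h$ is a metric and $D_{TV}\le\sqrt2\,h$. For an algorithm or policy $\mathsf B$, let $\mathsf B^p$ be the law of its run under $p$, including its random seed. We write $D_{\mathsf B}(p,p')=h^2(\mathsf B^p,\mathsf B^{p'})$, which equals the average of the same quantity over fixed seeds.

**Exchange rate.** The exchange rate $N$ of a family of algorithms is the least $n$ with the following property. For every $\mathsf A$ in the family and every class $\mathcal M$ of kernels with $\ln|\mathcal M|\le L$, some learner using $n$ ordinary episodes matches the output law of $\mathsf A$ within total variation $1/5$, under every $p\in\mathcal M$. The learner knows $\mathsf A$ and $\mathcal M$.

## 4 Validating a model for branched rollouts

We first determine how much more often a branching algorithm can find a rare event than a policy can. We then take the event to be a model error.

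### 4.1 Exposure to rare events

Fix a kernel and rates $c(u,a)\in[0,1]$. Let each query $(u,a)$ independently ring a hidden alarm with probability $c(u,a)$. The probability that $\mathsf B$ rings some alarm is
$$\alpha_c(\mathsf B)=\mathbb E\Big[1-\prod_{\text{queries }(u,a)}\big(1-c(u,a)\big)\Big].$$
A concave nondecreasing function $F:[0,\infty)\to[0,\infty)$ is an *exposure function* of $\mathsf A$ if, for all kernels and rates,
$$\alpha_c(\mathsf A)\le F\big(\max_{\pi\in\Pi}\alpha_c(\pi)\big).$$

**Theorem 4.1.** *Let $B_0,\dots,B_g$ be independent, with $B_j$ the minimum of $m_j$ independent uniform variables on $[0,1]$. Every algorithm with budget $\mathbf m$ has exposure function*
$$F_{\mathbf m}(\epsilon)=\Pr[B_0B_1\cdots B_g\le\epsilon].$$
*At no $\epsilon\in(0,1)$ is a smaller value valid for all such algorithms. Every $\kappa$-prioritized algorithm also has exposure function $(m_0+\kappa m_1)\epsilon$.*

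*Proof.* See Appendix A.1. ∎

For $g=0$, this is the familiar $1-(1-\epsilon)^{m_0}$. In general, $-\ln\prod_jB_j$ has mean $\ln\Lambda$ and variance $O(g+1)$. Selective branching can therefore find events of probability about $1/\Lambda$, while uniform branching reaches only about $1/(m_0+m_1)$.

### 4.2 One policy validates the whole tree

The maximizing policy in the definition of exposure depends on where the alarms are, and we do not know where a model is wrong. The next theorem removes this dependence.

**Theorem 4.2.** *Let $\mathsf A$ have exposure function $F$. For every model $\hat p$ and $\epsilon>0$, there is a randomized policy $\pi_D$ such that, for every kernel $p$,*
$$D_{\mathsf A}(p,\hat p)\le10\,F(\epsilon)\Big(1+\frac{4\,D_{\pi_D}(p,\hat p)}{\epsilon}\Big).$$

*Proof.* See Appendix A.2. ∎

We call $\pi_D$ a *validation policy* for $(\mathsf A,\hat p,\epsilon)$. If its trajectory error is at most $\epsilon$, the error of the whole run is at most $50F(\epsilon)$. There is no policy-shift term and no assumption on $p$. For $F=F_{\mathbf m}$, only the constant can be improved, even if one validates on every policy at once (Appendix A.2).

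## 5 Learning a model that replaces the simulator

Now suppose that the true kernel $p^*$ lies in a class $\mathcal M$ with $\ln|\mathcal M|\le L$, where $L>0$. To use Theorem 4.2, we need a model that is accurate on its own validation policy.

**Predictive model.** We keep weights $\nu$ on $\mathcal M$ and predict with their *median*. At each $(s,a)$, consider closed Hellinger balls centered at the distributions $p(\cdot\mid s,a)$, for $p\in\mathcal M$. The median is the center of a smallest ball containing more than half of the weight. It is a Markov kernel.

MBPO instead draws a random ensemble member at each transition, which would cost a factor $H$ in Lemma B.2. A member of weight $1/H$ that is wrong at every step adds at most $1/H$ to the average error, yet it corrupts a constant fraction of the mixed trajectories.

**Data collection.** Each real episode follows a validation policy of the current model.

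**Model usage.** After training, $\mathsf A$ runs on the model without modification.

> **Algorithm 1: Learning a model for a branching algorithm $\mathsf A$**
>
> 1. Set $\epsilon=768L/n$, and let $\nu_1$ be uniform on $\mathcal M$.
> 2. For $i=1,\dots,n$:
>    - Let $\hat p_i$ be the median of $\nu_i$.
>    - Run one real episode with a validation policy $\pi_i$ for $(\mathsf A,\hat p_i,\epsilon)$.
>    - Set $\nu_{i+1}(p)\propto\nu_i(p)\prod_t\sqrt{p(o_t\mid s_t,a_t)}$, using that episode's transitions.
> 3. Return $\hat p=\hat p_i$ for a uniformly random $i$.

**Theorem 5.1.** *If $\mathsf A$ has exposure function $F$, then*
$$\mathbb E\,D_{\mathsf A}(p^*,\hat p)\le20\,F(768L/n).$$
*In particular, if $\mathsf A$ has budget $\mathbf m$ and $\delta\in(0,1)$, then $\mathbb E\,D_{TV}(\mathsf A^{p^*},\mathsf A^{\hat p})\le\delta$ whenever*
$$n\ge768\,L\,\Lambda\exp\big(t+2\sqrt{(g+1)t}\,\big),\qquad t=\ln(40/\delta^2).$$

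*Proof.* See Appendix A.3. ∎

The environment may still answer some of the queries, as it does for generation 0 in MBPO. This increases the first bound by a factor of at most 24.

## 6 Lower bounds

Two questions remain: (1) Can another learner reproduce a branching algorithm with fewer episodes? (2) Which parts of the branching scheme determine its worth?

### 6.1 Comparison with ordinary episodes

Our lower bound holds even against learners with free short rollouts. An *$(n,\ell)$-learner* runs $n$ episodes. It may also make any finite number of exact queries, provided each resulting node lies at most $\ell$ steps below the root or a node of those episodes. An $(n,0)$-learner is an ordinary online learner.

**Theorem 6.1.** *Fix a budget $\mathbf m$ with $g\ge1$, and integers $k\ge1$ and $d\ge10$. Let $n=\lfloor d\Lambda e^{-6\sqrt g}/6500\rfloor$. There are $\Delta>0$ and a class of $2^{d+1}$ three-action MDPs such that:*

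1. *An algorithm with budget $\mathbf m$, whose last-generation rollouts have length $k$, finds an optimal policy with probability at least $0.9$ in every member.*
2. *Every $(n,k-1)$-learner has, in some member, probability less than $2/3$ of finding a $\Delta/3$-optimal policy.*

*Both statements also hold with $\Delta=1$, for a class with more actions and $\ln|\mathcal M|\le(d+1)\ln(4n+4)$.*

*Proof.* See Appendix A.4. ∎

**Theorem 6.2.** *For $L\ge8$, the exchange rates are as follows, where $c,C>0$ are absolute constants.*

1. *For budget $\mathbf m$ with $g\ge1$: $\;c\,e^{-6\sqrt g}\Lambda L\le N\le C\,e^{8\sqrt g}\Lambda L$.*
2. *For $\kappa$-prioritized algorithms with $m_1\ge16m_0$: $\;N=\Theta(\min(\kappa,m_0)\,m_1L)$.*
3. *For algorithms that open at most $m\ge2$ rollouts: $\;N=e^{m\pm O(\sqrt m)}L$.*
4. *For algorithms with horizon $H\ge2$ and at most $m>H$ queries: $\;N=\Theta_H(m^HL)$.*

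*Proof.* See Appendix A.5. ∎

### 6.2 Design choices

**Start states.** Priorities multiply both the possible benefit of branching and the data needed to support it by $\kappa$. The effect saturates at the number of real episodes, although the buffer holds $H$ times as many states.

**Rollout length.** With one generation of branches, single steps already attain the exchange rate, and no length exceeds it. Longer rollouts still matter on individual problems. By Theorem 6.1, for every $k$ there is a problem on which $k$-step branches keep their full advantage over unlimited $(k-1)$-step branches.

**Nesting.** When $L$ is polynomial, a bounded number of generations gives at most a polynomial speedup. This constrains known separations. Wang et al. (2021, Theorem 1 and Section 4) construct $e^{O(d)}$ finite MDPs with common $d$-dimensional features, linear $Q^*$ and a constant gap. On this family, finding a $0.05$-optimal policy online with probability above $0.1$ takes $2^{\Omega(\min(d,H))}$ samples.

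Take $d=H$. By Theorem 6.2, any algorithm that succeeds there with probability $1/2$ using $\mathrm{poly}(H)$ rollouts needs $\Omega(H/\log H)$ generations. In particular, no method that branches only from real data is query-efficient on this family, even with a perfect model.

## 7 Discussion

The worst-case worth of branched rollouts is set by how their start states are chosen. Uniform sampling adds the numbers of rollouts, while selection multiplies them. The same quantity governs how accurate a learned model must be to serve those rollouts, and that accuracy need only hold under one policy.

Our results have three limitations. The validation policy solves an exponentially large linear program. Theorem 5.1, unlike Theorem 4.2, assumes that the class contains the true dynamics. Finally, if the only goal is a policy of constant suboptimality, Theorem 6.1 leaves an additional logarithmic gap.

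# Appendices

## A Exchange Rates for Branched Rollouts

### A.1 Proof of Theorem 4.1

Set $V=0$ at depth $H$, and
$$V(u)=\max_a\Big\{c(u,a)+(1-c(u,a))\sum_op(o\mid u,a)V(uao)\Big\}.$$
By dynamic programming, $\epsilon:=V(\text{root})=\max_\pi\alpha_c(\pi)$. If $\epsilon=0$, no alarm can ring, so assume $\epsilon>0$.

Give a node with history $u$ the value $V(u)$, except that a node whose creating query rang has value 1. Until an alarm rings, the expected value of a new child is at most the value of its parent.

**General budgets.** Stop the run at the first alarm. Index the possible rollouts by $i=(j,l)$, meaning the $l$th rollout of generation $j$. Let $Y_i$ be the value of its last node divided by the value of its start. Put $Y_i=1$ if it has not opened. Also put $Y_i=1$ if its start has value 0, in which case all its nodes have value 0 almost surely.

Let $S_i\ge1$ be the running maximum of $Y_i$. Each query changes at most one $Y_i$, whose index is chosen beforehand, and does not increase its conditional mean.

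By induction on $j$, every node of generation $j$ has value at most $\epsilon\prod_{j'\le j}\max_lS_{j'l}$. An alarm therefore implies $\phi(S)=1$, where
$$\phi(z)=\mathbf 1\Big[\epsilon\prod_j\max_lz_{jl}\ge1\Big].$$

Take uniform variables $U_i$, independent of each other and of the run, and set $R_i=\max(S_i,Y_i/U_i)$. We claim that no query increases $\mathbb E\phi(R)$. Condition on the past, on the query, which belongs to some rollout $i$, and on all $U_{i'}$ with $i'\ne i$. Then $\phi(R)=\mathbf 1[R_i\ge z]$ for a fixed $z\ge0$. There are two cases.

- If $S_i\ge z$, this indicator is 1 before and after the query.
- If $S_i<z$, its mean over $U_i$ is $Y_i/z$ before the query and $\min(1,Y_i'/z)$ afterward, where $\mathbb EY_i'\le Y_i$.

This proves the claim. Initially $R_i=1/U_i$, and always $\phi(S)\le\phi(R)$. Hence
$$\alpha_c(\mathsf A)\le\Pr\Big[\prod_j\min_lU_{jl}\le\epsilon\Big]=F_{\mathbf m}(\epsilon).$$
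Lemma B.3 shows that $F_{\mathbf m}$ is concave.

**Sharpness.** Use the ladder of Lemma B.4 with $T$ rungs and $\tau=\ln(1/\epsilon)/T$. Give one further query at the top alarm rate 1, and all other queries rate 0. Then $\max_\pi\alpha_c(\pi)=\epsilon$. Climb with all $g+1$ generations, and let a rollout that reaches the top make that query. It is made with probability at least $F_{\mathbf m}(\epsilon e^{-(g+1)\tau})$, which tends to $F_{\mathbf m}(\epsilon)$ as $T\to\infty$.

**Priorities.** Along one rollout, stopped at its first alarm, the values form a supermartingale. So a rollout rings with conditional probability at most $V(\text{start})$.

Since $V\le1$, we also have $\sum_op(o\mid u,a)V(uao)\le V(u)$. Let $u_b$ be the history at address $b$. Induction on the time step gives $\mathbb E[V(u_b);\,b\text{ is ever created}]\le\epsilon$. The $i$th branch therefore rings with probability at most $\sum_b\kappa\mu_i(b)\epsilon=\kappa\epsilon$. Each episode rings with probability at most $\epsilon$, and a union bound finishes the proof. ∎

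### A.2 Proof of Theorem 4.2

All runs in this proof are under $\hat p$. For a kernel $p$, let $c_p(u,a)=h^2(p(\cdot\mid u,a),\hat p(\cdot\mid u,a))$, and write $\alpha_p$ for $\alpha_{c_p}$. Define
$$\psi_p(u,a)=c_p(u,a)\prod_{(u',a')\text{ along }u}\big(1-c_p(u',a')\big).$$
Given the tree, this is the probability that the query rings and none of its ancestors do. On a single trajectory these events are disjoint. In a tree, any alarm implies at least one of them. Thus
$$\alpha_p(\pi)=\mathbb E_\pi\sum\psi_p,\qquad\alpha_p(\mathsf A)\le\mathbb E_{\mathsf A}\min\Big(1,\sum\psi_p\Big),$$
where the sums run over queries.

Let $\nu$ be any finitely supported distribution on kernels. Put $\bar\psi=\mathbb E_{p\sim\nu}\psi_p$ and $\beta=1-1/e$. For $x_i\in[0,1]$, we have $1-\prod_i(1-x_i)\ge\beta\min(1,\sum_ix_i)$. Jensen's inequality and the exposure bound for the rates $\bar\psi$ give
$$\beta\,\mathbb E_\nu\alpha_p(\mathsf A)\le\beta\,\mathbb E_{\mathsf A}\min\Big(1,\sum\bar\psi\Big)\le\alpha_{\bar\psi}(\mathsf A)\le F\big(\max_\pi\mathbb E_\nu\alpha_p(\pi)\big).$$
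The last step also uses $\alpha_{\bar\psi}(\pi)\le\mathbb E_\pi\sum\bar\psi=\mathbb E_\nu\alpha_p(\pi)$.

Since $F$ is concave, nonnegative and nondecreasing, $F(x)\le F(\epsilon)(1+x/\epsilon)$. So for every $\nu$,
$$\max_{\pi\in\Pi}\ \mathbb E_{p\sim\nu}\Big[F(\epsilon)\big(1+\alpha_p(\pi)/\epsilon\big)-\beta\,\alpha_p(\mathsf A)\Big]\ge0.$$
By the minimax theorem, for each finite set of kernels there is a distribution $\pi_D$ on $\Pi$ such that
$$\beta\,\alpha_p(\mathsf A)\le F(\epsilon)\big(1+\alpha_p(\pi_D)/\epsilon\big)$$
for all $p$ in that set. Each such constraint defines a closed subset of the compact simplex over $\Pi$. Hence one $\pi_D$ satisfies the constraints for all kernels.

Lemma B.1 gives $D_{\mathsf A}(p,\hat p)\le6\alpha_p(\mathsf A)$ and $\alpha_p(\pi_D)\le4D_{\pi_D}(p,\hat p)$. Since $6/\beta<10$, the theorem follows.

For sharpness, let $p$ and $\hat p$ agree on the ladder in A.1 and have disjoint outcomes at its top. Then $D_{\mathsf B}(p,\hat p)$ is the probability that $\mathsf B$ queries the top. This is at most $\epsilon$ for every policy, and it approaches $F_{\mathbf m}(\epsilon)$ for the climbing algorithm. ∎

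### A.3 Proof of Theorem 5.1

Let $W_i=\sum_{p\in\mathcal M}\prod\sqrt{p(o\mid s,a)/p^*(o\mid s,a)}$, with the product over all transitions in the first $i$ episodes. Then $W_0=|\mathcal M|$ and $W_n\ge1$. Conditionally on the first $i-1$ episodes,
$$\mathbb E\ln\frac{W_i}{W_{i-1}}\le\mathbb E\frac{W_i}{W_{i-1}}-1=-\mathbb E_{p\sim\nu_i}D_{\pi_i}(p,p^*).$$
Summing over $i$ and applying Lemma B.2 gives
$$\frac1n\sum_i\mathbb E\,D_{\pi_i}(\hat p_i,p^*)\le\frac{192L}n=\frac\epsilon4.$$
Apply Theorem 4.2 to each $\hat p_i$ and average to obtain the first claim. Under the stated condition on $n$, Lemma B.3 gives $F_{\mathbf m}(\epsilon)\le\delta^2/40$. The second claim follows from $D_{TV}\le\sqrt2\,h$ and Jensen's inequality.

For the remark after the theorem, apply Lemma B.1 with $Q=\mathsf A^{p^*}$. Answering a query from the environment sets its rate to zero, which cannot increase $\alpha$. The squared distance of the mixed run from $Q$ is therefore at most $6\cdot4\,D_{\mathsf A}(p^*,\hat p)$. ∎

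### A.4 Proof of Theorem 6.1

**The family.** Let $\mathbb F$ be a field with $q$ elements. The unknown parameter is $(w,\theta)\in\mathbb F^d\times\mathbb F$. The probabilities $\rho_1,\dots,\rho_T,\sigma,\Delta$ are known. The actions are $\mathbb F\cup\{\mathrm{go}\}$, and the horizon is $T+k$.

- At $s_0$, go leads with probability $\rho_1$ to $(1,x)$, with $x$ uniform in $\mathbb F^d$.
- At $(i,x)$ with $i<T$, go leads with probability $\rho_{i+1}$ to $(i+1,x)$.
- At $(T,x)$, action $a\in\{0,1\}$ *launches the hint* $(x,a)$ with probability $\sigma$.
- At $s_0$, action $b\in\mathbb F$ *launches the guess* $b$ with probability $\Delta$.
- In all other cases, these states lead to an absorbing dead state.

A launched item resolves on the $k$th transition, counting the launch as the first. The intermediate states ignore actions and record only the item and the elapsed time. A hint resolves to an absorbing state displaying $\langle w,x\rangle+a\theta$. A guess resolves to the dead state with reward $\mathbf 1[b=\theta]$. There are no other rewards.

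A policy's return is $\Delta$ times the probability that its first action is $\theta$. Any $\Delta/3$-optimal policy therefore identifies $\theta$. The two hints $(x,0)$ and $(x,1)$ also identify it. Write $\xi=\sigma\prod_i\rho_i$.

**Lemma A.1.** *Let $d\ge10$ and $n\le d/(40\xi)$. For uniform $(w,\theta)$, an $(n,k-1)$-learner identifies $\theta$ with probability at most $(1+n\Delta)/q+1/12$.*

*Proof.* Only resolving transitions depend on $(w,\theta)$. A resolution lies $k$ steps below the node where its item was launched, so every resolution the learner sees belongs to an item launched in a real episode. Reveal each such item's result at its launch. The learner can then simulate all its extra queries, and we may discard them.

Draw in advance the learner's seed and, for each episode $e$, its vector $x_e$ and all its coins. Let $I$ be the set of episodes whose $T$ climbing coins and hint coin all succeed. Let $J$ be the number of episodes whose guess coin succeeds. Then $\mathbb E|I|=n\xi\le d/40$ and $\mathbb EJ=n\Delta$. The vectors $(x_e)_{e\in I}$ are linearly dependent with probability at most
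$$\Pr[|I|>d/2]+\sum_{i=0}^{\lfloor d/2\rfloor-1}q^{i-d}\le\frac1{20}+\frac1{32}<\frac1{12}.$$

Condition on advance draws for which these vectors are linearly independent. The values $\langle w,x_e\rangle$, for $e\in I$, are then uniform and independent of each other and of $\theta$. Each enters at most one hint. Every hint is thus uniform given $\theta$ and the past, and replacing the hints by independent noise preserves the joint law of $\theta$ and the run.

Fix this noise as well. The learner is now deterministic, and it learns only the answers to at most $J$ tests of the form $b=\theta$. In the run where all answers are negative, it names at most $J+1$ field elements, including its output. It fails if $\theta$ is not among them. Its conditional success probability is therefore at most $(J+1)/q$, and averaging proves the lemma. ∎

**Reaching the top.** Let $\lambda=\sum_{j<g}\sum_{i=1}^{m_j}1/i$. Set $T=\lfloor g(\lambda-6\sqrt g-1)\rfloor$ and $\rho_i=e^{-1/g}$. If this gives $T<1$, use $T=1$ and $\rho_1=1$ instead, so that the top is always reached. In both cases, $\prod_i\rho_i\le e^{-\lambda+6\sqrt g+2}$.

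Climb with generations $0,\dots,g-1$, as in Lemma B.4. By that lemma, Lemma B.3 and Chebyshev's inequality, the top is missed with probability at most
$$\Pr\big[-\ln(B_0\cdots B_{g-1})<\lambda-6\sqrt g\,\big]\le\frac{\pi^2/6}{36}<0.05.$$

**Reading two hints.** Set $\sigma=\min(1,8/m_g)$. The first rollout to reach the top continues with action 0. Generation $g$ makes $m_g$ rollouts of length $k$ from the same node, $\lceil m_g/2\rceil$ with action 1 and the rest with action 0. Each action is tried at least $m_g/2$ times. Both hints are therefore seen except with probability at most $2e^{-4}<0.04$. This proves part 1.

**Choosing the parameters.** Since $\sum_{i\le m}1/i\le1+\ln m$, we have $\xi\le8e^3e^{6\sqrt g}/\Lambda$. As $320e^3<6500$, Lemma A.1 applies to the stated $n$.

For the first version, take $q=2$ and $\Delta=1/(10n+10)$. For the second, take $\Delta=1$ and let $q$ be the power of two in $[2n+2,4n+4)$. In both cases the average success probability is at most $0.55+1/12<2/3$. This proves part 2. ∎

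### A.5 Proof of Theorem 6.2

For the upper bounds, run $\mathsf A$ on the model returned by Algorithm 1. By Theorem 5.1 and convexity of total variation, it suffices that $F(768L/n)\le1/1000$.

For the lower bounds, use the family in A.4 with $q=2$, $k=1$ and $d=\lfloor L/\ln2\rfloor-1\ge\max(10,L)$. Take $n=\lfloor d/(40\xi)\rfloor$ and $\Delta=1/(10n+10)$. If $\mathsf A$ identifies $\theta$ with probability at least $0.9$, a learner reproducing it does so with probability at least $0.7$. Lemma A.1 rules this out with $n$ episodes, so
$$N\ge L/(40\xi).\tag{1}$$

**Part 1.** Theorem 5.1 with $t=\ln1000$ gives the upper bound, since $2\sqrt{(g+1)t}\le8\sqrt g$. The construction in A.4 and (1) give the lower bound.

**Part 2.** Theorem 4.1 gives $N=O((m_0+\kappa m_1)L)$, and part 1 gives $N=O(m_0m_1L)$. For the lower bound, let $\kappa'=\min(\kappa,m_0)$ and take
$$T=1,\qquad\rho_1=\min(1,4/m_0),\qquad\sigma=\frac{16m_0}{\kappa'm_1}\le1.$$
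Run $m_0$ episodes that begin with go, which creates $2m_0$ addresses. Some episode reaches the top except with probability at most $e^{-4}$. If none does, stop.

Otherwise, give one top state sampling probability $\kappa'/(2m_0)$, and spread the rest evenly over the other addresses. This rule is $\kappa$-prioritized. Each branch plays a uniform action in $\{0,1\}$, and so yields each of that state's two hints with probability $4/m_1$. The total failure probability is at most $3e^{-4}<0.1$. Since $\xi\le64/(\kappa'm_1)$, inequality (1) gives the claim.

**Part 3.** Number the rollouts in order of opening. These algorithms are then exactly those with budget $(1,\dots,1)$, for which $g=m-1$ and $\Lambda=e^m$. Apply part 1.

**Part 4.** Treat each query as a rollout whose generation is the depth of its start. The budget is $(m,\dots,m)$ with $H$ entries, so $\Lambda\le(em)^H$ and part 1 gives the upper bound.

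For the lower bound, let $m'=\lfloor(m-1)/H\rfloor$ and take
$$T=H-1,\qquad\rho_i=\min(1,\ln(20T)/m'),\qquad\sigma=\min(1,8/m').$$
Try each rung up to $m'$ times, then split $m'+1$ queries at the top evenly between actions 0 and 1. This uses at most $m$ queries and fails with probability at most $1/20+2e^{-4}<0.1$. Since $\xi=O_H(m^{-H})$, inequality (1) finishes the proof. ∎

## B Useful Lemmas

**Lemma B.1 (Alarms and Hellinger distance).** *Let $P$ and $Q$ be laws of a finite-valued sequence $X_1,\dots,X_T$, with conditional laws $P_t$ and $Q_t$ given $X_{<t}$. Put $c_t=h^2(P_t,Q_t)$ and $\alpha=\mathbb E_Q[1-\prod_t(1-c_t)]$. Then*
$$\alpha/4\le h^2(P,Q)\le6\alpha.$$

To apply this to an algorithm, fix its seed, pad its responses to a common length, and average over seeds.

*Proof.* Work under $Q$, and write $h^2=h^2(P,Q)$. Let $w_t=\sqrt{P_t(X_t)/Q_t(X_t)}$, $Z_t=\prod_{i\le t}w_i$ and $S_t=\prod_{i\le t}(1-c_i)$. Then $\mathbb E_{t-1}w_t=1-c_t$ and $\mathbb E_{t-1}w_t^2\le1$. So $Z$ and $Z^2$ are supermartingales, and
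$$h^2=1-\mathbb EZ_T=\mathbb E\sum_tZ_{t-1}c_t,\qquad\alpha=\mathbb E\sum_tS_{t-1}c_t.$$

For the lower bound, ring an alarm with probability $c_t$ just before drawing $X_t$. Let $Z^*$ be the value of $Z$ at the first alarm, or $Z_T$ if none rings. Optional stopping gives
$$\mathbb E(1-Z^*)^2\le2-2\,\mathbb EZ^*\le2h^2.$$
Also, $\mathbb E[Z^*;\text{alarm}]=\mathbb E\sum_tZ_{t-1}S_{t-1}c_t\le h^2$. Integrating $1\le2Z^*+(1-Z^*)^2$ over the alarm event gives $\alpha\le4h^2$.

For the upper bound, let $f_t=2Z_t^2/(1+Z_t^2)$, so that $f_0=1$ and $f_t\le\min(2,Z_t)$. With $y=f_{t-1}/2<1$,
$$f_t=f_{t-1}\,\frac{w_t^2}{1-y+yw_t^2}.$$
The denominator has conditional mean at most 1. Cauchy–Schwarz therefore gives $\mathbb E_{t-1}f_t\ge f_{t-1}(1-c_t)^2$, and
$$\mathbb E_{t-1}[f_tS_t]\ge f_{t-1}S_{t-1}(1-c_t)^3\ge f_{t-1}S_{t-1}-6S_{t-1}c_t.$$
Summing over $t$ gives $\mathbb EZ_T\ge\mathbb E[f_TS_T]\ge1-6\alpha$. ∎

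**Lemma B.2 (Median model).** *Let $\hat p$ be the median of weights $\nu$ on $\mathcal M$. For every $p^*\in\mathcal M$ and every policy $\pi$,*
$$D_\pi(\hat p,p^*)\le192\,\mathbb E_{p\sim\nu}D_\pi(p,p^*).$$

*Proof.* Fix $(s,a)$. Let $r$ be the least radius of a closed ball about $p^*(\cdot\mid s,a)$ with weight above $1/2$. The median's ball has radius at most $r$, and the two balls intersect. So the median is within $2r$ of $p^*(\cdot\mid s,a)$. By minimality of $r$, at least half of the weight lies at distance at least $r$ from $p^*(\cdot\mid s,a)$.

Now fix a trajectory. Let $\hat c_t$ and $c_{p,t}$ be the squared distances of $\hat p$ and $p$ from $p^*$ at step $t$. The indicator $I_t=\mathbf 1[c_{p,t}\ge\hat c_t/4]$ has $\nu$-mean at least $1/2$. Moreover,
$$1-\prod_t(1-c_{p,t})\ge1-\prod_t\Big(1-\frac{I_t\hat c_t}4\Big)\ge\frac14\sum_tI_t\hat c_t\prod_{i<t}(1-\hat c_i).$$
The $\nu$-mean of the right side is at least $\frac18\big(1-\prod_t(1-\hat c_t)\big)$. Take expectations under $Q=\pi^{p^*}$ and apply both halves of Lemma B.1. The resulting constant is $6\cdot8\cdot4=192$. ∎

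**Lemma B.3 (Products of minima).** *The function $F_{\mathbf m}$ is concave on $[0,\infty)$. The variable $X=-\ln(B_0\cdots B_g)$ has mean $\ln\Lambda$ and variance $v\le(g+1)\pi^2/6$. For $t>0$,*
$$\Pr\big[X\ge\ln\Lambda+2\sqrt{(g+1)t}+t\big]\le e^{-t}.$$

*Proof.* The distribution function $G(x)=1-(1-x)_+^{m_0}$ of $B_0$ is concave on $[0,\infty)$. Hence so is $F_{\mathbf m}(x)=\mathbb E\,G(x/(B_1\cdots B_g))$.

The variable $-\ln B_j$ is the maximum of $m_j$ independent standard exponentials. It has the law of $\sum_{i\le m_j}E_i/i$, with $E_i$ independent standard exponentials, which gives the mean and variance. For $0\le z<1$,
$$\ln\mathbb Ee^{z(E_i-1)/i}=-\ln(1-z/i)-z/i\le\frac{z^2}{2i^2(1-z)}.$$
Thus $\ln\mathbb Ee^{z(X-\mathbb EX)}\le vz^2/(2(1-z))$. By the Chernoff bound, $\Pr[X-\mathbb EX\ge\sqrt{2vt}+t]\le e^{-t}$ (Boucheron et al., 2013, Section 2.4). Finally, $2v\le4(g+1)$. ∎

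**Lemma B.4 (Climbing a ladder).** *Consider rungs $0,\dots,T$, where each step advances with probability $e^{-\tau}$ and otherwise dies. In generations $j=0,\dots,r$, run $m_j$ rollouts from a highest node reached by earlier generations, stopping once the top is reached. Then the top is reached with probability at least*
$$\Pr\big[-\ln(B_0\cdots B_r)\ge(T+r+1)\tau\big].$$

*Proof.* On an infinite ladder, a rollout gains $\lfloor E/\tau\rfloor$ rungs, with $E$ a standard exponential. The gains of the generations are therefore independent and distributed as $\lfloor-\ln B_j/\tau\rfloor$. Rounding loses at most one rung per generation. ∎
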